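\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\setH}{\mathcal{H}}
\newcommand{\setZ}{\mathcal{Z}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Counting real components of rank defects\\ in linear Hankel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H(x)=H_0+x_1H_1+\cdots+x_nH_n$ be a real $m\times m$ linear Hankel matrix and let $1\le r\le m-1$. The locus $\rank H(x)\le r$ has expected dimension $k=n-2m+2r+1$. Henrion, Naldi and Safey El Din gave an algorithm that samples each of its real connected components, and bounded the size of the output by a sum $D$ of multilinear B\'ezout numbers. We study how many components there can be for generic $H$. For $0\le k\le r$, we prove that both this maximum and $D$ equal $\binom{2m-r-1}{r}\binom{r}{k}$ up to a factor $2^{O(k)}$, uniformly in $m$ and $r$. For $0\le k<r$ the maximum is also at least $2^{\lfloor k/2\rfloor}$, whereas for $k>r$ the generic locus is connected. For instance, the zero set of a generic Hankel determinant can have $2^{\lfloor m/2\rfloor-1}$ components in $m-1$ variables, but has only one in $m+1$ variables. We deduce that, for all $k\geq 0$, the bound $D$ is polynomial in the largest number of components among the inputs that satisfy the regularity assumption of the algorithm.
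\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
Let $m,n,r$ be positive integers with $r\le m-1$, and let $H_0,\dots,H_n$ be real $m\times m$ Hankel matrices. Write $H(x)=H_0+x_1H_1+\cdots+x_nH_n$ and
\[
\setH_r=\{x\in\RR^n:\rank H(x)\le r\}.
\]
Throughout the paper we put
\[
N=2m-r-1,\qquad c=N-r,\qquad k=n-c.
\]
The integers $c$ and $k$ are the expected codimension and dimension of $\setH_r$. We assume $k\ge0$, since otherwise $\setH_r$ is generically empty.

Henrion, Naldi and Safey El Din \cite{HNS} designed a probabilistic algorithm, {\sf LowRankHankel}, for rational inputs $H$ that satisfy a generic regularity condition, called Property $\sfG$. It returns a rational parametrization of a finite set meeting every connected component of $\setH_r$ \cite[Theorem 4]{HNS}. By \cite[Proposition 8]{HNS}, this set has at most
\begin{equation}\label{eq:D}
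D=D(m,n,r)=\binom Nr+\sum_{\nu=c+1}^{n}\sum_{p=0}^r\delta(m,\nu,p)
\end{equation}
points, where
\[
\delta(m,\nu,p)=\sum_{\ell}\binom{2m-p-1}{\nu-\ell}\binom{\nu-1}{2m-2p-2+\ell}\binom p\ell .
\]
The cost is $(n+m)^{O(1)}D^2$ arithmetic operations.

The number $D$ bounds complex critical points, while the task is to sample real components. The output of any algorithm for this task has degree at least the number of components. So we ask how large this number can be, and whether a stronger genericity assumption could make it small.

Let $B=B(m,n,r)$ be the largest integer such that $\setH_r$ has at least $B$ connected components for all $H$ in some non-empty Euclidean open set. Such a set contains rational points of every non-empty Zariski open set. Hence $B$ is the worst case that no genericity assumption can exclude, and the results just quoted give $B\le D$.

\paragraph*{Related works and state-of-the-art}
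For arbitrary equations of degree $d$ in $n$ variables, the number of components is at most $O(d)^n$, and sums of squares show that this has the right order; see \cite{BPR}. For structured equations, each structure needs its own constructions. Intersections of quadrics are studied in \cite{DIK,Lerario}, and multi-affine hypersurfaces in \cite{BP}. Patchworking gives asymptotically maximal varieties when the ambient space is fixed and the degree grows \cite{IV}. In our problem the natural equations are bilinear, their number grows, and their coefficients are tied together by the Hankel structure.

For rank loci of linear matrices, \cite{HNS} and its companions \cite{HNSdet,HNSlow} provide upper bounds. The case $k=0$ is well understood, and we claim no novelty for it: $D=\binom Nr$ is the degree of a secant variety of the rational normal curve, and all solutions can be real. One sees this with products of linear forms, as in McLennan's theorem on multihomogeneous systems \cite{McL}. Kummer and Sinn \cite{KS} study a stronger reality property, hyperbolicity, for secant varieties of $M$-curves.

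For $k>0$, cylinders over these finite sets have $\binom Nr$ components, but they are not generic. They can also be very far from $D$: for $r=m-1$ they have only $m$ components. We are not aware of earlier work that determines the order of $B$ in positive dimension.

\paragraph*{Methodology and main results}
Our first result determines $B$ for all $(m,n,r)$, up to a factor that depends only on the dimension.

\begin{theorem}\label{th:main}
\begin{itemize}
\item[(a)] If $0\le k\le r$ and $T=\binom Nr\binom rk$, then
\[
3^{-9k}\,T\ \le\ B\ \le\ D\ \le\ 17^k\,T .
\]
\item[(b)] If $k>r$, that is $n\ge 2m-r$, then $\setH_r$ is non-empty and connected for all real $H$ in a non-empty Zariski open set. In particular $B=1$.
\end{itemize}
\end{theorem}

Thus for curves, for surfaces, and in any fixed dimension $k$, the bound $D$ is sharp up to a constant factor, uniformly in $m$ and $r\ge k$. For fixed $r$ we get $B=\Theta(m^r)$ in the whole range $0\le k\le r$. We have not optimized the constants.

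When $k$ is close to $m$, the factor $3^{-9k}$ outweighs $T$. A second construction covers this regime, except for $k=r$.

\begin{theorem}\label{th:exp}
If $0\le k<r$, then $B\ge 2^{\lfloor k/2\rfloor}$.
\end{theorem}

\begin{corollary}\label{cor:opt}
There is an absolute constant $\gamma>0$ with the following property. For all $m,n,r$ with $k\ge0$, there is a rational $H$ satisfying Property $\sfG$ such that $\setH_r$ has at least $\frac12D^\gamma$ connected components. If $k<r$, one can choose $H$ in any prescribed non-empty Zariski open set.
\end{corollary}

So, in the worst case over inputs satisfying $\sfG$, the cost $(n+m)^{O(1)}D^2$ is polynomial in the size of the input and of any correct output, written as a dense rational parametrization.

Theorem \ref{th:main}(a) rests on one family of Hankel matrices. Its incidence variety consists of the pairs of univariate polynomials $x(t),y(t)$ whose product takes prescribed small values at $t=1,\dots,N$. We index components by patterns of roots of $x$ and $y$. Each pattern constrains the signs of at most $4k$ of the prescribed values, so a random choice of signs realizes many patterns at once. For Theorem \ref{th:exp}, we degenerate Hankel matrices to tridiagonal ones, and encode the vertices of a Klee--Minty cube as the maxima of an eigenvalue.

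\paragraph*{Structure of the paper}
Section \ref{sec:prelim} fixes notation and gives a criterion for bounding $B$ from below. Section \ref{sec:count} proves the lower bound and the connectedness statement of Theorem \ref{th:main}, using a proposition proved in Section \ref{sec:patterns}. Section \ref{sec:degree} estimates $D$ and deduces Corollary \ref{cor:opt}. Theorem \ref{th:exp} is proved in Section \ref{sec:cube}. Section \ref{sec:examples} gives examples and states what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

\paragraph*{Basic notations}
We write $[N]=\{1,\dots,N\}$, and $\RR[t]_d$ for the space of polynomials of degree at most $d$. We set $\binom ab=0$ unless $0\le b\le a$. For a finite set $X$ of positive reals, let $Q_X(t)=\prod_{\xi\in X}(1-t/\xi)$.

\paragraph*{Hankel structure}
We identify the Hankel matrix $H=(h_{i+j})_{0\le i,j<m}$ with the linear form $h$ on $\RR[t]_{2m-2}$ such that $h(t^i)=h_i$. Let $\tilde H$ be the $N\times(r+1)$ matrix $(h_{i+j})$, with $0\le i<N$ and $0\le j\le r$. Then $\rank H\le r$ if and only if $\tilde H$ has a non-zero kernel (\cite[Corollary 2.2]{Conca}; see \cite[Section 2]{HNS}). If we identify a vector $(y_0,\dots,y_r)$ with the polynomial $y=\sum y_jt^j$, the entries of $\tilde Hy$ are
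\begin{equation}\label{eq:kernel}
h(y),\ h(ty),\ \dots,\ h(t^{N-1}y).
\end{equation}

\paragraph*{Regularity property $\sfG$}
This property requires that the Jacobian matrix of the equations $\tilde H(x)y=0$, together with an affine normalization of $y$, has full row rank at every complex solution, and likewise for every rank bound $p\le r$. It holds on a non-empty Zariski open set \cite[Proposition 1]{HNS}. It is clearly preserved when one adds variables on which $H$ does not depend.

\paragraph*{Traps}
Let $A(x)=A_0+x_1A_1+\cdots+x_nA_n$ be any real $N\times(r+1)$ linear matrix. We normalize $y_0=1$, so that $y$ ranges over $\RR^r$, and put
\[
\setZ(A)=\{(x,y)\in\RR^n\times\RR^r: A(x)y=0\}.
\]
A point of $\setZ(A)$ is \emph{regular} if these $N$ equations have a Jacobian matrix of rank $N$ there. A \emph{trap} for $A$ is a bounded open set $\Omega\subset\RR^n\times\RR^r$ such that:
\begin{itemize}
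\item[(T1)] no point of $\setZ(A)$ with $x_1\ge0$ lies on $\partial\Omega$;
\item[(T2)] $\Omega$ contains a regular point of $\setZ(A)$ with $x_1>0$.
\end{itemize}
Scaling the rows and columns of $A$ by non-zero constants only rescales the coordinates $y_j$, so it carries traps to traps.

\begin{lemma}\label{lem:trap}
\begin{itemize}
\item[(a)] A trap for $A$ is a trap for every linear matrix close enough to $A$.
\item[(b)] If $\tilde H$ has $q$ pairwise disjoint traps for some linear Hankel matrix $H$, then $B\ge q$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition (T1) is open by compactness, and (T2) is open by the Implicit Function Theorem. This proves (a).

For (b), let $\Omega$ be a trap and let $V$ be the projection of $\setZ(\tilde H)\cap\Omega\cap\{x_1>0\}$ to $\RR^n$. It is non-empty and bounded. For $x\in V$, the fiber of $\setZ(\tilde H)$ over $x$ is an affine space that meets $\Omega$ but not $\partial\Omega$. It is therefore a single point, and $\ker\tilde H(x)$ is a line. So disjoint traps give disjoint sets $V$. At points of $\setH_r$ near $x$ the kernel is a nearby line, hence $V$ is open in $\setH_r$. By (T1) and the compactness of $\overline\Omega$, the set $V$ is also closed in $\setH_r\cap\{x_1>0\}$.

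Let $H^*$ be obtained from $H$ by exchanging $H_0$ and $H_1$. Then $H^*(x)=x_1H(\varphi(x))$, where $\varphi(x)=(1,x_2,\dots,x_n)/x_1$ is an involution of $\{x_1>0\}$. On $\varphi(V)$, the coordinate $x_1$ is bounded below by a positive constant. Hence $\varphi(V)$ is open and closed in the whole rank locus of $H^*$, which thus has at least $q$ components. By (a), the same holds for all linear Hankel matrices near $H^*$.
\end{proof}

\section{The number of components}\label{sec:count}

\subsection{Lower bounds}

We use two results. The first is proved in Section \ref{sec:patterns}.

\begin{proposition}\label{prop:patterns}
Let $0\le k<r$. Then $B\ge1$, and for both $\nu=n$ and $\nu=r$,
\[
B\ \ge\ 16^{-k}\binom{\nu-1}{k}\binom{N-2k}{\nu}.
\]
\end{proposition}

\begin{proposition}\label{prop:border}
If $k=r$, then $B\ge\lfloor (m-1)/r\rfloor^r$.
\end{proposition}

\begin{proof}
Let $\mu=\lfloor(m-1)/r\rfloor$ and split $[\mu r]$ into $r$ groups of size $\mu$. Let $f_j\in\RR[t]_{\mu r-1}$ be equal to $1$ on the $j$-th group and to $0$ on the others, and let $P=Q_{[\mu r]}$. The polynomials $f_1,\dots,f_r,P^2$ are linearly independent in $\RR[t]_{2m-2}$. So the affine space
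\[
L=\{h: h(f_1)=\cdots=h(f_r)=1\}
\]
has dimension $N=n$, and $h(P^2)$ is not constant on it.

Choose a point $a_j$ in each group; there are $\mu^r$ choices of $a=(a_1,\dots,a_r)$. Let $s$ range over a small closed ball centered at $a$, and put $y_s=Q_{\{s_1,\dots,s_r\}}$. The map $s\mapsto y_s$ is a diffeomorphism near $a$, and different balls have disjoint images. By \eqref{eq:kernel}, $\tilde Hy_s=0$ means that $h$ has the form $f\mapsto\sum_jw_jf(s_j)$. The matrix $(f_i(s_j))$ is close to the identity. Hence $L$ contains exactly one such form $h_s$, and its weights $w_j$ are positive. It follows that $h_s(P^2)$ vanishes at $s=a$ and is positive on the boundary of the ball.

Let $\eta>0$ be smaller than all these boundary values, for all $a$. Let $x\mapsto H(x)$ be an affine parametrization of $L$ with $x_1=\eta-h(P^2)$, and let $x(s)$ correspond to $h_s$. The sets
\[
\Omega_a=\{(x,y_s): s\text{ in the open ball around }a,\ \|x-x(s)\|<1\}
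\]
are disjoint and satisfy (T1). The system $\tilde H(x)y_a=0$ is a square linear system in $x$ with a unique solution. So $(x(a),y_a)$ is regular, and (T2) holds. Lemma \ref{lem:trap} concludes.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:main}(a)]
If $k=r$, then $\lfloor(m-1)/r\rfloor\ge m/(2r)$ and $T=\binom Nr\le(2em/r)^r$. Proposition \ref{prop:border} gives $B\ge(4e)^{-k}T$. If $k=0$, Proposition \ref{prop:patterns} gives $B\ge T$.

Let $1\le k<r$ and put $g=r-k$. Then $N=c+k+g$ and
\[
T=\frac{N!}{c!\,k!\,g!}=\binom Nn\binom nk .
\]
If $c$ and $g$ are both less than $4k$, then $T\le3^N\le3^{9k}$, and it suffices that $B\ge1$. Suppose next that $g\ge c$ and $g\ge4k$. Then $N\le9g/4$, and
\[
\frac{\binom{n-1}k}{\binom nk}=\frac c{c+k}\ge2^{-k},\qquad
\frac{\binom{N-2k}n}{\binom Nn}=\prod_{i=0}^{2k-1}\frac{g-i}{N-i}\ge\Big(\frac29\Big)^{2k}.
\]
Proposition \ref{prop:patterns} with $\nu=n$ gives $B\ge648^{-k}T$. In the remaining case, $c\ge g$ and $c\ge4k$, we take $\nu=r$; this exchanges $c$ and $g$ in the computation.
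\end{proof}

\subsection{Connectedness}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
Here $n\ge N+1$. Write $\tilde H(x)y=b(y)+\Lambda(y)x$, with $\Lambda(y)$ of size $N\times n$. Let $\mathcal J\subset\CC^n\times\PP^r(\CC)$ be the zero set of this system, and let $\Sigma=\{y:\rank\Lambda(y)<N\}$.

For fixed $y\ne0$, the polynomials $y,ty,\dots,t^{N-1}y$ are linearly independent. By \eqref{eq:kernel}, the linear map $H\mapsto(b(y),\Lambda(y))$ is then onto $\CC^N\times\CC^{N\times n}$. So, for fixed $(x,y)$, the condition $y\in\Sigma$ has codimension $n-N+1$ in the space of all $H$. Together with $(x,y)\in\mathcal J$, it has codimension $n+1$. Thom's Weak Transversality Theorem and the Theorem on the Dimension of Fibers show that, for $H$ in a non-empty Zariski open set:
\begin{itemize}
\item the Jacobian matrix of the system has rank $N$ along $\mathcal J$;
\item $\Sigma$ is empty or has codimension at least $n-N+1\ge2$ in $\PP^r(\CC)$;
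\item the part of $\mathcal J$ above $\Sigma$ has dimension at most $(n+r)-(n+1)=r-1$.
\end{itemize}

Let $H$ be real and in this set. Then $\PP^r(\RR)\setminus\Sigma$ is non-empty and connected. The part of $\mathcal J(\RR)$ above it is a bundle of affine spaces, so it is non-empty and connected too. This part is dense in $\mathcal J(\RR)$, which is a manifold of pure dimension $k>r-1$. Hence $\mathcal J(\RR)$ is connected, and so is its projection $\setH_r$.
\end{proof}

For generic rational $H$ in this range, one obtains a rational point of $\setH_r$ by fixing $y=1$ and solving $N$ linear equations in $x$.

\section{Degree bounds and complexity}\label{sec:degree}

The next lemma completes the proof of Theorem \ref{th:main}.

\begin{lemma}\label{lem:D}
For all $k\ge0$ we have $D\le e^{6r}\binom Nr$. If $k\le r$, then $D\le17^k\binom Nr\binom rk$.
\end{lemma}

\begin{proof}
For $0\le p\le r$, put $N_p=2m-p-1$, $c_p=N_p-p$ and $k_p=n-c_p$. Then
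\[
\delta(m,n,p)=\sum_{j+\ell=k_p}\binom{N_p}{c_p+j}\binom{n-1}{j}\binom p\ell ,
\]
which vanishes if $k_p<0$. Since $i(c_p+\ell+i)\le(c_p+i)(\ell+i)$ for $1\le i\le j$,
\[
\binom{n-1}j\le\binom{c_p+\ell+j}{j}\le\binom{c_p+j}j\binom{\ell+j}j\le2^{k_p}\binom{c_p+j}j .
\]
Moreover $\binom{N_p}{c_p+j}\binom{c_p+j}j=\binom{N_p}p\binom pj$. By Vandermonde's identity,
\[
\delta(m,n,p)\le2^{k_p}\binom{N_p}p\binom{2p}{k_p}\le\binom{N_p}p\frac{(4r)^{k_p}}{k_p!}.
\]

Now write $p=r-i$, so that $N_p=N+i$ and $k_p=k-2i$. For $0\le i<r$,
\[
\frac{\binom{N+i+1}{r-i-1}}{\binom{N+i}{r-i}}
=\frac{(r-i)(N+i+1)}{(c+2i+1)(c+2i+2)}
\le\frac r{2i+1}\Big(1+\frac r{2i+2}\Big)\le\frac{(2r)^2}{(2i+1)(2i+2)} .
\]
Hence $\binom{N_p}p\le\binom Nr(2r)^{2i}/(2i)!$. The binomial theorem gives $\sum_p\delta(m,n,p)\le\binom Nr(6r)^k/k!$. Applying this to each $\nu$ in \eqref{eq:D}, we get
\[
D\le\binom Nr\sum_{j=0}^k\frac{(6r)^j}{j!}.
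\]
The sum is at most $e^{6r}$. For $1\le k\le r$ it is at most
\[
\Big(\frac{6r}k\Big)^k\sum_{j=0}^k\frac{k^j}{j!}\le(6e)^k\Big(\frac rk\Big)^k\le17^k\binom rk.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
Let $k<r$. Theorem \ref{th:main} gives $D\le2^{19k}B$, and Theorem \ref{th:exp} gives $2^k\le2B^2$. So $D\le(2B)^{39}$. The open set in the definition of $B$ contains a rational $H$ that satisfies $\sfG$ and lies in the prescribed Zariski open set.

Let $k\ge r$, and put $B'=B(m,N-1,r)$, which corresponds to dimension $r-1$. The two theorems give $\binom Nr\le3^{9r}B'$ and $2^r\le(2B')^2$. By Lemma \ref{lem:D},
\[
D\le e^{6r}3^{9r}B'\le2^{23r}B'\le(2B')^{47}.
\]
Take a rational $H$ in $N-1$ variables that satisfies $\sfG$ and has at least $B'$ components, and regard it as a matrix in $n$ variables. This preserves $\sfG$ and the number of components. So $\gamma=1/47$ works in both cases.
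\end{proof}

\section{Proof of Proposition \ref{prop:patterns}}\label{sec:patterns}

\subsection{The equations}

We identify $x\in\RR^n$ and $y\in\RR^r$ with the polynomials
\[
x(t)=1+x_1t+\cdots+x_nt^n,\qquad y(t)=1+y_1t+\cdots+y_rt^r .
\]
For $\sigma\in\{\pm1\}^N$ and $\eps\ge0$, let $\setZ_\eps$ be the set of real solutions of
\begin{equation}\label{eq:system}
x(i)\,y(i)=\eps\sigma_i,\qquad i\in[N].
\end{equation}

This is the incidence system of a linear Hankel matrix. Indeed, by Lagrange interpolation there are non-zero $\omega_1,\dots,\omega_N$ such that $z(0)=\sum_i\omega_iz(i)$ for all $z\in\RR[t]_{N-1}$. Let $H(x)$ correspond to the linear form
\[
h_x(f)=\sum_{i=1}^N\omega_i\sigma_i\,x(i)f(i)-\eps f(0),
\]
which is affine in $x$. For $0\le l<N$ we have
\[
h_x(t^ly)=\sum_{i=1}^N\omega_i\,i^l\,\big(\sigma_ix(i)y(i)-\eps\big).
\]
The matrix $(\omega_ii^l)$ is invertible. So $\setZ(\tilde H)=\setZ_\eps$, and the two systems have the same regular points.

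We will use the following observation.
\begin{itemize}
\item[$(*)$] If, for each $i\in[N]$, exactly one of $x(i)$ and $y(i)$ vanishes, then $(x,y)$ is a regular point of $\setZ_0$.
\end{itemize}
Indeed, up to non-zero factors, the differentials of the equations are evaluations of $\dot x\in t\RR[t]_{n-1}$ at no more than $n$ distinct positive points, and of $\dot y\in t\RR[t]_{r-1}$ at no more than $r$ such points. These are linearly independent.

In particular $(Q_{[n]},Q_{[N]\setminus[n]})$ is a regular point. It persists when $H$ is perturbed, so $B\ge1$.

It remains to find $\sigma$ and $\eps$ for which there are at least $16^{-k}\binom{n-1}k\binom{N-2k}n$ disjoint bounded open sets, each containing a regular point of $\setZ_\eps$ and having no point of $\setZ_\eps$ on its boundary. After a translation of the variable $x_1$, these sets are traps, and Lemma \ref{lem:trap} gives the case $\nu=n$. The construction will only use $1\le n,r\le N$ and $n+r=N+k$. Since \eqref{eq:system} is symmetric in $x$ and $y$, it gives the case $\nu=r$ as well.

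\subsection{Patterns}

A \emph{pattern} consists of a set $R=\{\rho_1<\dots<\rho_n\}\subset[N]$ and a $k$-element set $\Gamma\subset[n-1]$, subject to one condition. Call $j\in[n]$ \emph{linked} if $j\in\Gamma$ or $j-1\in\Gamma$. We require that $\rho_j+1\in[N]\setminus R$ for every linked $j$.

Joining $j$ to $j+1$ for each $j\in\Gamma$ splits the linked indices into intervals, which we call \emph{chains}. If there are $a$ linked indices and $b$ chains, then $a=k+b\le2k$. For a given $\Gamma$ there are $\binom{N-a}n$ admissible sets $R$. So the number of patterns is at least
\begin{equation}\label{eq:count}
\binom{n-1}k\binom{N-2k}n .
\end{equation}

Fix a pattern. For a chain $J$, let $S_J=\{\rho_j,\rho_j+1:j\in J\}$, and let $I_J\subset\RR$ be its convex hull. The intervals $I_J$ are disjoint, and contain no $\rho_j$ with $j$ unlinked. Put $S=\bigcup_JS_J$ and $E=[N]\setminus(R\cup S)$. Then $|S|=2a\le4k$, and
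\begin{equation}\label{eq:deg}
|E|+\sum_J(|S_J|-1)=(N-n-a)+(2a-b)=r .
\end{equation}

Let $\Delta_J$ be the simplex with vertices $Q_{S_J\setminus\{i\}}$, $i\in S_J$. By Lagrange interpolation, it consists of the polynomials of degree less than $|S_J|$ that have constant term $1$ and whose values at the successive points of $S_J$ are $\ge0,\le0,\ge0,\dots$

Every element of $\Delta_J$ has $|S_J|-1$ roots, all in $I_J$. To see this, write it as $Q_{S_J}(t)\sum_{i\in S_J}\lambda_i\,i/(i-t)$ with $\lambda_i\ge0$. It vanishes at each $i$ with $\lambda_i=0$, and between any two consecutive $i$ with $\lambda_i>0$.

Let $W$ be the compact set of all pairs
\[
x=Q_{\{\xi_1,\dots,\xi_n\}},\qquad y=Q_E\prod_Jy_J,
\]
where $\xi_j=\rho_j$ for $j$ unlinked, $\xi_j\in[\rho_j,\rho_j+1]$ for $j$ linked, and $y_J\in\Delta_J$. By \eqref{eq:deg}, $y$ has degree exactly $r$. We put $K=W\cap\setZ_0$.

For $i\in S$, let $\alpha_i$ and $\beta_i$ be the signs of $x(i)$ and $y(i)$ when all linked $\xi_j$ and all $y_J$ lie in the relative interiors of their ranges. These signs are non-zero and do not depend on the interior point. So $W$ is contained in the polyhedron
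\[
F=\{(x,y):\alpha_ix(i)\ge0\text{ and }\beta_iy(i)\ge0\text{ for all }i\in S\}.
\]

Finally, the \emph{base point} of the pattern is
\[
p=\Big(Q_R,\ \ Q_{[N]\setminus R}\cdot Q_{\{\rho_j+1/2\,:\,j\in\Gamma\}}\Big).
\]
It is a regular point of $\setZ_0$ by $(*)$. It also belongs to $K$. Indeed, let $y_J$ have the roots $\rho_j+1$ for $j\in J$, and $\rho_j+\frac12$ for all $j\in J$ but the last. For $j\in J$, this polynomial vanishes at $\rho_j+1$ and has an even number of roots to the left of $\rho_j$. So it lies in $\Delta_J$.

\subsection{Intermediate results}

The set $K$ may meet other parts of $\setZ_0$. The first lemma says that the sign conditions separate it from them.

\begin{lemma}\label{lem:isolated}
In some open neighborhood of $K$, the set $\setZ_0\cap F$ coincides with $K$.
\end{lemma}

\begin{proof}
Let $(x,y)\in\setZ_0\cap F$ be close to a point $(x^0,y^0)$ of $K$. We must show that $(x,y)\in W$.

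If $j$ is unlinked, then $y^0(\rho_j)\ne0$. So $y(\rho_j)\ne0$, and hence $x(\rho_j)=0$. If $j$ is linked, then $\alpha_{\rho_j+1}=-\alpha_{\rho_j}$, so $x$ has a root in $[\rho_j,\rho_j+1]$. These $n$ roots are distinct, and thus $x$ has the required form.

For $i\in E$ we have $x^0(i)\ne0$, and hence $y(i)=0$. The quotient $y/Q_E$ is close to $\prod_Jy^0_J$ and has the same degree. Since the intervals $I_J$ are disjoint, we can group its roots to write $y=Q_E\prod_Jy_J$, where $y_J$ is real, close to $y_J^0$, of the same degree, and has constant term $1$. At a point of $S_J$, the factors other than $y_J$ have the same non-zero signs as on $W$. So the inequalities $\beta_iy(i)\ge0$ for $i\in S_J$ say exactly that $y_J\in\Delta_J$.
\end{proof}

The second lemma will show that different patterns give different components. Primes refer to a second pattern.

\begin{lemma}\label{lem:distinct}
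If $p\in K'$ and $p'\in K$, then the two patterns are equal.
\end{lemma}

\begin{proof}
On $K'$, the $j$-th root of $x$ is at least $\rho'_j$. So $\rho_j\ge\rho_j'$ for all $j$, and by symmetry $R=R'$.

Let $y$ be the second coordinate of $p$; it does not vanish on $R$. Take $j\in\Gamma'$ and put $d=\rho_{j+1}-\rho_j$. We count the roots of $y$ in the open interval $(\rho_j,\rho_{j+1})$ in two ways. By the definition of $p$, there are $d$ of them if $j\in\Gamma$, and $d-1$ otherwise.

Now use the factorization of $y$ given by $p\in K'$. The factor $Q_{E'}$ has $d-2$ roots in the interval. The factor of the chain containing $j$ is positive at both endpoints, so it has an even number of roots there. The other factors have none. The total has the parity of $d$, and therefore $j\in\Gamma$. Thus $\Gamma'\subset\Gamma$, and both sets have $k$ elements.
\end{proof}

\subsection{Conclusion}

Say that a pattern is \emph{compatible} with $\sigma$ if $\sigma_i=\alpha_i\beta_i$ for all $i\in S$. For a uniformly random $\sigma$, this has probability $2^{-|S|}\ge16^{-k}$. So we can fix $\sigma$ such that at least a fraction $16^{-k}$ of all patterns are compatible with it.

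For each compatible pattern, choose a bounded open set $U\supset K$ whose closure lies in the neighborhood of Lemma \ref{lem:isolated} and contains no base point outside $K$. Put
\[
\Omega=\{(x,y)\in U:\alpha_ix(i)>0\text{ and }\beta_iy(i)>0\text{ for all }i\in S\},
\]
and let $\eps>0$ be small. The compact set $\partial U\cap F$ misses $\setZ_0$, so it misses $\setZ_\eps$. At every other point of $\partial\Omega$, some product $x(i)y(i)$ vanishes. Hence $\setZ_\eps\cap\partial\Omega=\emptyset$.

By the Implicit Function Theorem, $\setZ_\eps$ has a regular point $p(\eps)$ that tends to $p$ as $\eps\to0$. For $i\in S$, both $\alpha_ix(i)$ and $\beta_iy(i)$ are non-negative at $p$, and one of them is positive. That one stays positive at $p(\eps)$, where their product is $\alpha_i\beta_i\sigma_i\eps=\eps$. So both are positive, and $p(\eps)\in\Omega$.

For two distinct compatible patterns, Lemma \ref{lem:distinct} gives $p(\eps)\notin\Omega'$ or $p'(\eps)\notin\Omega$. So no two of the points $p(\eps)$ belong to the same collection of sets $\Omega$. For each $p(\eps)$, intersect the sets $\Omega$ that contain it, and remove the closures of the others. The resulting sets are open, bounded and pairwise disjoint. Each contains its point $p(\eps)$, and their boundaries miss $\setZ_\eps$. By \eqref{eq:count}, there are as many of them as required. \qed

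\section{Proof of Theorem \ref{th:exp}}\label{sec:cube}

For $k\le1$ the claim is $B\ge1$, which is part of Proposition \ref{prop:patterns}. We assume $k\ge2$ and put $s=\lfloor k/2\rfloor$.

\subsection{An eigenvalue with many maxima}

We use a Klee--Minty cube \cite{KM}. All vertices of such a cube can appear in one planar projection; this is due to G\"artner, Helbling, Ota and Takahashi \cite{GHOT}, after constructions of Murty, Goldfarb, and Amenta and Ziegler \cite{AZ}. Identity \eqref{eq:telescope} below is a form of this fact: it places the projected vertices on a parabola.

\begin{lemma}\label{lem:cube}
There is a symmetric tridiagonal linear matrix $M(z)$ of size $k+2$, with $z\in\RR^k$, whose second smallest eigenvalue $\lambda(z)$ vanishes at $2^s$ points and is negative elsewhere. Each entry next to the diagonal is either identically zero or non-zero at all these points.
\end{lemma}

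\begin{proof}
Suppose first that $k=2s$. The variables are $u_1,\dots,u_s,w_1,\dots,w_s$. Put $u_0=0$, $a_i=2+u_{i-1}/2$ and $\ell=\sum_{i=1}^s4^{i-s}(4+2u_{i-1})$. Let $M=\diag(M_0,M_1,\dots,M_s)$, where
\[
M_0=\begin{bmatrix}-1&u_s\\u_s&-\ell\end{bmatrix},\qquad
M_i=\begin{bmatrix}a_i+w_i&u_i\\u_i&a_i-w_i\end{bmatrix}\quad(1\le i\le s).
\]
A telescoping sum gives
\begin{equation}\label{eq:telescope}
\det M_0=\ell-u_s^2=\sum_{i=1}^s4^{i-s}(a_i^2-u_i^2)=\sum_{i=1}^s4^{i-s}(\det M_i+w_i^2).
\end{equation}

The block $M_0$ always has a negative eigenvalue. So $\lambda\ge0$ if and only if $\det M_0\le0$ and $M_1,\dots,M_s$ are positive semidefinite. By \eqref{eq:telescope}, this forces $w_i=0$ and $u_i=\pm a_i$ for all $i$. Conversely, for every choice of signs, induction gives $0<a_i<4$. We thus obtain $2^s$ distinct points. At each of them all $u_i$ are non-zero, and $M$ is singular with exactly one negative eigenvalue, so $\lambda=0$.

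If $k=2s+1$, we add a variable $v$ and replace $M_s$ by
\[
\begin{bmatrix}a_s+w_s&u_s&0\\u_s&a_s-w_s+1+2v&1+v\\0&1+v&1\end{bmatrix}.
\]
The Schur complement of the last entry is $M_s-\diag(0,v^2)$. If it is positive semidefinite, so is $M_s$. Hence $\lambda\ge0$ forces $(u,w)$ to be one of the points above. There the Schur complement has determinant $-a_sv^2$, so it is positive semidefinite exactly when $v=0$, and then $\lambda=0$.
\end{proof}

Call a trap \emph{proper} if the last coordinate of $y$ does not vanish on its closure.

\begin{lemma}\label{lem:square}
There is a linear Hankel matrix of size $(k+2)\times(k+2)$, in $k+1$ variables, with $2^s$ disjoint proper traps.
\end{lemma}

\begin{proof}
Around the points of Lemma \ref{lem:cube}, choose disjoint closed balls on which the non-zero entries next to the diagonal do not vanish. Add a small positive multiple of the identity to $M$. Then replace the zero entries next to the diagonal by a much smaller non-zero constant. Now $\lambda$ is positive at the centers of the balls and negative on their boundaries.

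On the balls, no entry next to the diagonal vanishes. So an eigenvector for a given eigenvalue is determined by its first coordinate, and also by its last one. Hence $\lambda(z)$ is simple, and has a continuous eigenvector $y(z)$ with first coordinate $1$ and non-zero last coordinate.

Put $x=(x_1,z)$ and $A(x)=M(z)-x_1\mathrm I$. For each ball, let
\[
\Omega=\{(x,y): z\text{ in the open ball},\ |x_1-\lambda(z)|<\theta,\ \|y-y(z)\|<\theta\}.
\]
For small $\theta>0$, the set $\setZ(A)\cap\overline\Omega$ is the graph of $(\lambda,y)$ over the closed ball. It meets $\partial\Omega$ only over the boundary of the ball, where $x_1<0$. Over the center we have $x_1>0$, and the point is regular: the derivatives with respect to $y$ span the image $y(z)^\perp$ of $A(x)$, and the derivative with respect to $x_1$ is $-y(z)$. So the sets $\Omega$ are disjoint proper traps for $A$.

We pass to Hankel matrices by a scaling, which is the matrix form of the classical degeneration of the rational normal curve to a chain of lines. Index rows and columns from $0$. Since $A$ is symmetric and tridiagonal, we can write $A_{ij}=b_{i+j}(x)$ for $|i-j|\le1$. Let $\chi(l)\in\{0,1\}$ be the parity of $l$. The full matrix with entries
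\[
\eps^{(i-j)^2-\chi(i+j)}\,b_{i+j}(x)
\]
tends to $A$ as $\eps\to0$. By Lemma \ref{lem:trap}(a), the sets $\Omega$ are traps for it when $\eps>0$ is small. Since $(i-j)^2=2i^2+2j^2-(i+j)^2$, scaling its rows and columns makes it a Hankel matrix.
\end{proof}

\subsection{Conclusion}

Let $A=(h_{i+j}(x))$ be a linear Hankel matrix of size $N'\times(r'+1)$ with $q$ disjoint proper traps. The following two operations preserve this property.

\smallskip\noindent\emph{Adding a row and a variable.}
Let the new entry $h_{N'+r'}$ be a new variable $\xi$. On the closure of a proper trap $\Omega$ we have $y_{r'}\ne0$. So the new equation is equivalent there to $\xi=\psi(x,y)$, with $\psi$ smooth. Then $\Omega\times\{|\xi|<\theta\}$ is a proper trap for large $\theta$.

\smallskip\noindent\emph{Adding a row and a column.}
Put $h_{N'+r'}=\eps^{-1}$ and $h_{N'+r'+1}=-\eps^{-3}$. Multiply the last row of the enlarged Hankel matrix by $\eps$ and its last column by $\eps^2$. As $\eps\to0$, the result tends to
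\[
\begin{bmatrix}A&0\\0\ \cdots\ 0\ \ 1&-1\end{bmatrix}.
\]
For small $\theta$, the sets $\{(x,y,y_{r'+1}):(x,y)\in\Omega,\ |y_{r'+1}-y_{r'}|<\theta\}$ are proper traps for this limit. By Lemma \ref{lem:trap}(a), they remain traps for small $\eps>0$.

\smallskip
Start from the matrix of Lemma \ref{lem:square}. Apply the first operation $c-1$ times and the second one $r-k-1$ times. We obtain a linear Hankel matrix with $c+r=N$ rows, $r+1$ columns and $k+c=n$ variables. It equals $\tilde H$ for an $m\times m$ linear Hankel matrix $H$, and it has $2^s$ disjoint traps. Lemma \ref{lem:trap}(b) gives $B\ge2^s$. \qed

\section{Examples and open cases}\label{sec:examples}

To illustrate Section \ref{sec:patterns}, take $m=4$, $r=3$ and $n=2$. The only pattern is $R=\{1,3\}$, $\Gamma=\{1\}$, and it is compatible with $\sigma=(+,+,-,-)$. Since $1=4y(1)-6y(2)+4y(3)-y(4)$, the corresponding component is the oval
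\[
\frac4{|x(1)|}+\frac6{|x(2)|}+\frac4{|x(3)|}+\frac1{|x(4)|}=\frac1\eps .
\]
It lies inside the quadrilateral of polynomials $x$ with one root in $(1,2)$ and one in $(3,4)$.

Several experiments in \cite[Section 7]{HNS} lie in the range of Theorem \ref{th:main}(b). For $m=5$, $r=4$ and $n=6$, the reported output has degree $1335$. For a generic input of this format, a single rational point is a correct output. We do not give a fast test for the genericity conditions involved.

Two questions remain open. First, for $k=r$ close to $m$, we do not know whether generic inputs can have exponentially many components. For determinants ($r=m-1$) this is the case $n=m$, between the lower bound $2^{\lfloor m/2\rfloor-1}$ at $n=m-1$ and connectedness at $n=m+1$. Second, our bounds concern the size of the output. For fixed $k\le r$ they leave the cost of sampling between $D$ and $D^2$, up to factors polynomial in $m$, and they say nothing about the cost of deciding whether $\setH_r$ is empty.

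\end{document}
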